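# Vanishing Oscillations and Robustness in Extremum Seeking: An Optimal Step Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** An extremum seeking algorithm that shrinks its oscillations near the optimizer must enlarge them again when the cost changes. We determine how well this can be done for plants without dynamics, with $n$ inputs and one measurement per step. The costs have Lipschitz gradients and satisfy the Polyak–Łojasiewicz inequality with condition number $\kappa\ge3$. They vary by at most one per step in the supremum norm, independently of the algorithm's random choices. For a small residual error $\varepsilon$, the best gain from this variation to the expected error lies between constant multiples of $n+\ln\ln(1/\varepsilon)$ and $n\kappa+\ln\ln(1/\varepsilon)$. The upper bound is attained by a time-invariant step size rule with random exploration, and the lower bound holds for all algorithms. Deterministic algorithms need a gain of order at least $1/\varepsilon$, and no algorithm is input-to-state stable with zero residual.

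*Keywords:* Extremum Seeking, Adaptive Step Size, Input-to-State Stability, Fundamental Limits, Discrete-Time Systems

## 1. INTRODUCTION

Extremum seeking (ES) optimizes an unknown cost by perturbing the input of a system and measuring its output, see Krstić and Wang (2000), Dürr et al. (2013), and the survey by Tan et al. (2010). A persistent perturbation lets the algorithm follow a moving optimizer, but causes steady state oscillations. Many schemes therefore reduce the amplitude. They use a known optimal value (Grushkovskaya et al. (2018)), a decaying schedule (Haring and Johansen (2017); Yilmaz et al. (2024)), or feedback from the measurements (Moura and Chang (2013); Bhattacharjee and Subbarao (2021); Portella Delgado et al. (2026)). Robustness estimates in the spirit of input-to-state stability (ISS, Sontag (1989)) are available for fixed amplitudes, see, e.g., Rodrigues et al. (2026). That a loss of excitation endangers robustness is well known in adaptive control (Anderson (1985)).

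Feiling et al. (2019) proposed discrete-time ES algorithms based on non-commutative maps, which use only measurements along their own trajectory. Feiling et al. (2022) treat several variables. The first of these papers introduces an adaptive step size $h_k$, with oscillation amplitude of order $\sqrt{h_k}$, to obtain fast convergence and vanishing oscillations. It supports this rule by simulations and leaves open how to accelerate again when the optimizer moves. We ask how well *any* rule can combine these goals.

Our main result answers this question for smooth costs that satisfy the Polyak–Łojasiewicz inequality and vary independently of the algorithm's random choices. For fixed dimension and condition number $\kappa\ge3$, a residual error $\varepsilon$ has the following price in disturbance gain:

| Algorithms | Smallest possible gain |
|---|---|
| deterministic, $\varepsilon\to0$ | of order $1/\varepsilon$ |
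| randomized, $\varepsilon\to0$ | of order $\ln\ln(1/\varepsilon)$ |
| any, $\varepsilon=0$ | no ISS estimate exists |

Thus accuracy and robustness conflict for every algorithm, but random exploration reduces the conflict by two logarithms. In the same setting we obtain two further results. The rule reacts to a change after $K$ quiet steps with a dead time of $\log_2K+O(1)$. This is optimal to leading order among exponentially convergent algorithms whose gain grows at most polynomially in time. Moreover, its accumulated error over $T$ steps is $O((1+V_T)\ln\ln T)$, where $V_T$ is the unknown total variation of the cost, and the factor $\ln\ln T$ is necessary.

Several ingredients are known. The acceptance step of our algorithm is a variant of adaptive random search (Schumer and Steiglitz (1968); Gratton et al. (2015)). Lyapunov functions that penalize a mismatched step size are used by Akimoto et al. (2018). Choosing a difference interval as the square root of the noise level is classical (Moré and Wild (2012)), and Granichin (2002) showed that random probing can overcome arbitrary bounded noise.

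For time-varying costs, Zhang et al. (2020) use differences of consecutive measurements with a fixed amplitude, and their regret bounds grow polynomially in $T$. Besbes et al. (2015) and Liu et al. (2025) study the same variation measure under persistent stochastic noise, where the optimal regret for strongly convex costs is of order $V_T^{1/3}T^{2/3}$. Our model differs in that noise is counted as variation. To our knowledge, the doubly logarithmic upper and lower bounds are new.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$, $t_-=(-t)_+$. We write $\lambda(t)=\ln(e+t)$ and note that $\lambda(st)\le s\lambda(t)$ for $s\ge1$, $t\ge0$. The letters $c,C$ denote positive universal constants, which may change from line to line.

## 2. PROBLEM STATEMENT

At time $k\ge0$ an input $x_k\in\mathbb R^n$ is applied and $y_k=J_k(x_k)$ is measured. The costs $J_k$ and their optimal values $J_k^*=\inf J_k$ are unknown. The error is

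$$R_k=J_k(x_k)-J_k^*. \tag{1}$$

**Assumption 1.** Each $J_k\in C^1(\mathbb R^n,\mathbb R)$ is bounded below, has an $L$-Lipschitz gradient, and satisfies $\|\nabla J_k(x)\|^2\ge2\mu(J_k(x)-J_k^*)$ for all $x$, where $0<\mu\le L$.

This assumption is in force throughout, and $\kappa=L/\mu$. It covers smooth strongly convex costs and some nonconvex ones.

A *scenario* is a sequence $(J_k)$ that is fixed in advance. Its changes are measured by numbers $v_k,d_k\ge0$ with

$$|J_k(x)-J_{k-1}(x)|\le v_k+d_k\|\nabla J_{k-1}(x)\|\quad\text{for all }x. \tag{2}$$

For example, $J_k(x)=J(x-p_k)+c_k$ describes a moving optimizer with measurement noise $c_k$. Here (2) holds with $d_k=\|p_k-p_{k-1}\|$ and $v_k=|c_k-c_{k-1}|+Ld_k^2/2$. Random scenarios that are independent of the algorithm are covered by conditioning.

A scenario is *admissible* if $v_k=\sup_x|J_k(x)-J_{k-1}(x)|\le1$ for all $k$, in which case we take $d_k=0$. The bound one only fixes the unit of cost.

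We consider the following conditions.

**(C1)** The input has the form $x_k=M_k(y_0,\dots,y_{k-1},\omega)$, with measurable maps $M_k$ and a random seed $\omega$. The algorithm is *deterministic* if the maps do not depend on $\omega$.

**(C2)** For every $J_0$ there is a sequence $\beta_k\to0$ such that all admissible scenarios starting with $J_0$ satisfy

$$\mathbb ER_k\le\beta_k+\varepsilon+\Gamma\max_{1\le j\le k}v_j,\qquad k\ge1. \tag{3}$$

By an *algorithm* we mean any scheme satisfying (C1). Memory, computation and time dependence are unrestricted. In particular, the schemes of Feiling et al. (2019) are included, with any procedure for resetting their thresholds.

Condition (C2) is a practical ISS estimate with residual $\varepsilon$ and gain $\Gamma$. Let $\Gamma^*(\varepsilon)$ be the infimum of the gains that algorithms can achieve with residual $\varepsilon$. Let $\Gamma^*_{\rm det}(\varepsilon)$ be the same infimum over deterministic algorithms. All lower bounds below start from the cost

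$$J^\circ(x)=\tfrac L3\|x\|^2.$$

## 3. MAIN RESULTS

### 3.1 Adaptive Step Size Rule

The algorithm stores a base point $z_k$, a reference value $r_k$ and a step size $h_k$.

**Algorithm 1** ES with residual-driven step size

1. **Required:** $L$, a floor $\eta\ge0$, and any $z_0\in\mathbb R^n$, $r_0\in\mathbb R$, $h_0>0$
2. **for** $k=0,1,2,\dots$ **do**
3. draw $u_k$ uniformly from the unit ball, independently of the past
4. apply $x_k=z_k+\sqrt{h_k}\,u_k$, measure $y_k$, and set $\Delta_k=y_k-r_k$
5. **if** $\Delta_k\le0$ **then** $(z_{k+1},r_{k+1})=(x_k,y_k)$ **else** $(z_{k+1},r_{k+1})=(z_k,\ r_k+\Delta_k/2)$
6. $h_{k+1}=h_k/2+(|\Delta_k|/16+\eta)/L$
7. **end for**

The update is time-invariant. The only information it needs about the scenario is the bound $L$. Define

$$W_0=J_0(z_0)-J_0^*+|J_0(z_0)-r_0|+2Lh_0,\qquad \alpha_0=\frac{e^{-30}}{n\kappa}.$$

**Theorem 1.** Suppose that Assumption 1 and (2) hold. Let $\alpha\in(0,\alpha_0]$ and $a_j=\eta+v_j+Ld_j^2/\alpha$. Then Algorithm 1 satisfies, for all $k\ge0$,

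$$\mathbb E[R_k+Lh_k]\le Ce^{-\alpha k/2}W_0\,\lambda\Big(\frac{W_0}{Lh_0}\Big)^{\alpha}+C\sum_{j=1}^ke^{-\alpha(k-j)/2}a_j\,\lambda\Big(\frac{a_j}{\eta+2^{-j}Lh_0}\Big)^{\alpha}. \tag{4}$$

The proof is given in Appendix A. The parameter $\alpha$ occurs only in the estimate, so we may optimize over it.

**Corollary 1.** Consider Algorithm 1 under Assumption 1.

(a) If the cost is constant and $\eta=0$, then $\mathbb E[R_k+Lh_k]=O(e^{-\alpha_0k/2})$ from every initial state. Moreover, $R_k$ and $h_k$ tend to zero exponentially, almost surely.

(b) Let $\eta\in(0,1]$ and $\Gamma_\eta=n\kappa+\ln\lambda(1/\eta)$. If $v_j\le1$ and $Ld_j^2\le1$ for all $j$, then

$$\mathbb ER_k\le\beta_k+C\Gamma_\eta\Big(\eta+\max_{j\le k}v_j+\Gamma_\eta L\max_{j\le k}d_j^2\Big), \tag{5}$$

where $\beta_k$ decays exponentially and depends on the scenario only through $W_0$.

**Proof.** Part (a) follows from (4), Markov's inequality and the Borel–Cantelli lemma.

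For (b), take $\alpha=\min\{\alpha_0,1/\ln\lambda(1/\eta)\}$, so that $1/\alpha\le C\Gamma_\eta$. Since $a_j\le3/\alpha$, we have $\lambda(a_j/\eta)^\alpha\le(3/\alpha)^\alpha\lambda(1/\eta)^\alpha\le2e$. Hence

$$\mathbb ER_k\le Ce^{-\alpha k/2}W_0\,\lambda\Big(\frac{W_0}{Lh_0}\Big)+C\sum_{j=1}^ke^{-\alpha(k-j)/2}a_j. \tag{6}$$

Now use $\sum_{i\ge0}e^{-\alpha i/2}\le3/\alpha$. ∎

**Remark 1.** The constants, in particular $e^{-30}$, have not been optimized. They establish orders of growth and are not meant as performance predictions.

### 3.2 Optimal Disturbance Gain

The next theorem is the main result of this paper.

**Theorem 2.** Consider the costs of Assumption 1 with $\kappa\ge3$. Let $n\ge1$ and $0<\varepsilon\le1/100$.

(a) The optimal gain satisfies

$$c\Big(n+\ln\ln\frac1\varepsilon\Big)\le\Gamma^*(\varepsilon)\le C\Big(n\kappa+\ln\ln\frac1\varepsilon\Big). \tag{7}$$

The upper bound is attained by Algorithm 1 with a suitable floor $\eta$.

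(b) For deterministic algorithms, $\Gamma^*_{\rm det}(\varepsilon)\ge1/(500\varepsilon)$.

(c) Let $\gamma:[0,1]\to[0,\infty)$ be continuous and nondecreasing with $\gamma(0)=0$, and let $\beta_k\to0$. No algorithm satisfies $\mathbb ER_k\le\beta_k+\gamma(\max_{j\le k}v_j)$ for all $k\ge1$ and all admissible scenarios starting with $J^\circ$.

**Proof of the upper bound.** Take $\eta=\varepsilon^2/(C_1n\kappa)$ with $C_1\ge1$. Then $\lambda(1/\eta)\le3C_1n\kappa\ln(1/\varepsilon)$, and therefore

$$\Gamma_\eta\le2n\kappa+\ln(3C_1)+\ln\ln(1/\varepsilon).$$

For a sufficiently large universal $C_1$, the term $C\Gamma_\eta\eta$ in (5) is at most $\varepsilon$. ∎

The lower bounds are proved in Appendix B.

**Remark 2.** One mechanism explains both sides of (7). At amplitude $\sqrt h$, a new slope of order one changes the output by about $\sqrt h$. Line 6 of Algorithm 1 then raises $h$ to about $\sqrt h$, which halves $\ln(1/h)$. Conversely, noise of size $\sqrt h$ can conceal this slope. An algorithm with moderate gain can only answer such noise by a step size of order $\sqrt h$, so it cannot react faster.

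**Remark 3.** For fixed $n$ and $\kappa$, the order in (b) is attained by gradient descent with forward differences of length proportional to $\sqrt\varepsilon$. If $v_k\le v$, the gradient estimate $\tilde g$ has error $O(\sqrt\varepsilon+v/\sqrt\varepsilon)$. The inequality

$$J(z-\tilde g/L)\le J(z)-\frac{\|\nabla J(z)\|^2}{2L}+\frac{\|\tilde g-\nabla J(z)\|^2}{2L}$$

and Assumption 1 then bound the error by a geometrically decaying term plus $O(\varepsilon+v+v^2/\varepsilon)$.

### 3.3 Recovery Time and Accumulated Error

With $\eta=0$ the oscillations vanish completely, and Theorem 2(c) shows that this has a price. It takes the form of a dead time. We call a scenario a *change after $K$ steps* if

- $J_k=J_0$ for $k\le K$,
- $v_{K+1}\le1$ and $Ld_{K+1}^2\le1$,
- $v_k\le K^{-2}$ and $d_k=0$ for $k>K+1$.

This includes a set point change followed by weak noise.

**Theorem 3.** Suppose that Assumption 1 holds.

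(a) Consider Algorithm 1 with $\eta=0$. There is a constant $B$, depending only on $n,\kappa,W_0$ and $Lh_0$, such that every change after $K\ge1$ steps satisfies

$$\mathbb ER_{K+j}\le B\big(2^{-\alpha_0(j-\log_2K)}+1/K\big),\qquad1\le j\le K. \tag{8}$$

(b) Let $\kappa\ge3$. Suppose that, for some $B\ge1$, $p\ge0$ and $\rho\in(0,1)$, an algorithm satisfies

$$\mathbb ER_k\le Bk^p\big(\rho^k+\max_{j\le k}v_j\big),\qquad k\ge1, \tag{9}$$

in all admissible scenarios starting with $J^\circ$. Then there is a constant $B'$ with the following property. For all $K\ge4$ and all integers

$$1\le j\le\log_2K-\log_2\ln K-B',$$

some admissible change after $K$ steps, starting with $J^\circ$, gives $\mathbb ER_{K+j}\ge1/48$.

By Theorem 1, Algorithm 1 with $\eta=0$ satisfies (9) with $p=1$. Hence the optimal dead time in this class is $(1+o(1))\log_2K$. The leading constant depends on neither $n$ nor $\kappa$.

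**Theorem 4.** Suppose that Assumption 1 holds, and let $V_T=\sum_{k=1}^Tv_k$.

(a) In every admissible scenario, Algorithm 1 with $\eta=1/T$ satisfies

$$\sum_{k=0}^T\mathbb ER_k\le C\big(n\kappa+\ln\lambda(T)\big)\Big(1+W_0\,\lambda\Big(\frac{W_0}{Lh_0}\Big)+V_T\Big). \tag{10}$$

(b) Let $\kappa\ge3$ and let $T$ exceed a universal constant. If an algorithm satisfies $\sum_{k=0}^T\mathbb ER_k\le\Gamma(1+V_T)$ in all admissible scenarios starting with $J^\circ$, then $\Gamma\ge\lfloor\ln\ln T\rfloor/192$.

Theorem 4(a) follows by summing (6) over $k$. Theorem 3(a) is proved in Appendix A, and the two lower bounds in Appendix B.

## 4. EXAMPLES

We illustrate the results by two exact calculations for $J(x)=(x-1)^2$ with $L=2$.

First, let Algorithm 1 be in the state $z_k=1$, $r_k=0$, and let the cost change to $(x-2)^2-1$. The value at the base point does not change. Nevertheless,

$$\Delta_k=-2\sqrt{h_k}\,u_k+h_ku_k^2,\qquad\text{so that}\qquad h_{k+1}\ge\sqrt{h_k}\,|u_k|/16.$$

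A single measurement typically raises a step size of $10^{-32}$ to more than $10^{-18}$. A rule that multiplies the step size by $1.5$ needs about $80$ steps for the same increase.

Second, consider any deterministic algorithm whose trajectory $x_k^\circ$ for the cost $J$ converges to $1$. Choose $\varphi_0=0$ and let $\varphi_k$ increase to infinity so slowly that $\varphi_k(x_k^\circ-1)\to0$ and $\varphi_k^2-\varphi_{k-1}^2\to0$. Set

$$J_k(x)=(x-1-\varphi_k)^2+2\varphi_k(x_k^\circ-1)-\varphi_k^2.$$

Then $J_k(x_k^\circ)=J(x_k^\circ)$, so the algorithm follows the same trajectory. Condition (2) holds with $v_k,d_k\to0$, yet $R_k\to\infty$. Thus no deterministic resetting procedure that preserves exact convergence can detect every slow drift. In contrast, (6) gives $\limsup_k\mathbb ER_k\le C\Gamma_\eta\eta$ for Algorithm 1 in this scenario. To see this, apply (6) from a time after which $v_k\le1$ and $Ld_k^2\le1$.

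## 5. CONCLUSION

For smooth Polyak–Łojasiewicz costs that vary independently of the exploration, we determined the order of the trade-off between residual error and disturbance gain, for fixed $\kappa\ge3$. Exact convergence is incompatible with ISS. A step size driven by the measured residual, combined with random exploration, reduces the loss to a doubly logarithmic factor. Deterministic algorithms cannot achieve this.

The optimal dependence on $\kappa$ and on the drift term $d_k$ remains open. Plants with dynamics and costs with an unknown curvature bound are not covered here.

## Appendix A. PROOFS OF THE UPPER BOUNDS

In both appendices we replace $x$, $h$ and $d_k$ by $\sqrt L\,x$, $Lh$ and $\sqrt L\,d_k$. Then $L=1$ and $\mu=1/\kappa$, and every cost satisfies

$$\frac2\kappa\big(J(z)-J^*\big)\le\|\nabla J(z)\|^2\le2\big(J(z)-J^*\big). \tag{A.1}$$

For a cost $J$ and a state $(z,r,h)$, define

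$$G=J(z)-J^*,\qquad b=J(z)-r,\qquad W=G+|b|+2h,\qquad \ell=\ln\Big(1+\frac W{Nh}\Big),$$

where $N=4n\kappa$. A large value of $\ell$ means that the step size is too small.

We first study one iteration with $\eta=0$ and with $J$ held fixed. The resulting quantities carry the superscript $+$, and expectations refer to the direction $u$.

**Lemma 1.** The applied input satisfies $J(x)-J^*\le2W$. Moreover,

$$W^+\le2W,\qquad \mathbb EW^+\le W\Big(1-\frac{e^{-\ell/2}}{8N}\Big),\qquad \ell^+\le\frac\ell2+\zeta, \tag{A.2}$$

where $\zeta\ge0$ is a random variable with $\mathbb E\zeta\le10$.

**Proof.** Write

$$\Delta=b+s+q,\qquad s=\sqrt h\,\nabla J(z)^\top u,\qquad|q|\le h/2.$$

The variable $s$ is symmetric. Put $m=\mathbb E|s|$ and $D=m+|b|+2h$.

*Step 1: The distribution of $s$.* One coordinate of $u$ has density $p_0(1-t^2)^{(n-1)/2}$ on $[-1,1]$, and hence mean absolute value $2p_0/(n+1)$. Here $p_0$ is the ratio of the volumes of the unit balls in dimensions $n-1$ and $n$. Log-convexity of the gamma function gives the standard bounds $n/(2\pi)\le p_0^2\le(n+1)/(2\pi)$.

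Consequently, if $m>0$, the density of $s$ is at most $2p_0^2/((n+1)m)\le1/(\pi m)$. In addition, (A.1) gives $m^2\ge h\|\nabla J(z)\|^2/(2\pi n)\ge hG/N$. Thus

$$D^2\ge m^2+(|b|+2h)^2\ge hW/N. \tag{A.3}$$

*Step 2: Pathwise bounds.* By (A.1), $|s|\le\sqrt{2hG}\le G+h/2$. Hence $J(x)-J^*\le2G+h\le2W$ and $|\Delta|\le W$. Line 5 of the algorithm gives

$$(G^++|b^+|)-(G+|b|)=\begin{cases}\Delta-2b_+,&\Delta\le0,\\ |b-\Delta/2|-|b|,&\Delta>0.\end{cases} \tag{A.4}$$

This is at most $|\Delta|/2$. Since $2h^+=h+|\Delta|/8$, we obtain $W^+\le2W$.

*Step 3: Expected decrease.* The right-hand side of (A.4) is at most $\chi(\Delta)$, where

$$\chi(t)=\begin{cases}t/2-t_-/2,&b\le0,\\-t/2+(t-2b)_+-3t_-/2,&b>0.\end{cases}$$

In both cases $\chi$ is $1$-Lipschitz. For $b\le0$,

$$\mathbb E\chi(b+s)\le-|b|/2-\mathbb Es_-/2=-|b|/2-m/4.$$

For $b>0$, symmetry gives $\mathbb E(b+s)_-=\mathbb E(s-b)_+=\frac12\mathbb E(|s|-b)_+$. Therefore

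$$\mathbb E\chi(b+s)=-\frac b2-\frac14\mathbb E(|s|-b)_+\le-\frac{m+b}4.$$

In either case, $\mathbb E\chi(\Delta)\le-(m+|b|)/4+h/2$. Adding $\mathbb E[2h^+]-2h\le-h+(m+|b|+h/2)/8$ yields

$$\mathbb EW^+\le W-\frac{m+|b|}8-\frac{7h}{16}\le W-\frac D8.$$

By (A.3), $D\ge We^{-\ell/2}/N$. This proves the second inequality in (A.2).

*Step 4: Growth of the step size.* We have

$$16h^+=8h+|\Delta|\ge|b+s|+2h\ge D-m-|s|.$$

Let $0<t\le1/4$. The event $16h^+\le tD$ implies both $m+|s|\ge3D/4$ and $|b+s|\le tD$. By Markov's inequality its probability is at most $8m/(3D)$, and so it is zero if $m=0$. If $m>0$, the density bound shows that the probability is also at most $2tD/(\pi m)$.

The geometric mean of these two bounds is at most $2\sqrt t$. For $t>1/4$ the bound $2\sqrt t$ is trivial. Hence $Y=D/(16h^+)$ satisfies $\mathbb P(Y\ge a)\le2/\sqrt a$ for all $a>0$, and

$$\mathbb E\ln(1+Y)\le\int_0^\infty\frac{2\,da}{\sqrt a\,(1+a)}=2\pi.$$

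Finally, $W^+\le2W$ and (A.3) give

$$\frac{W^+}{Nh^+}\le\frac{32YW}{ND}\le32Y\sqrt{\frac W{Nh}}.$$

Thus $\ell^+\le\ell/2+\zeta$ with $\zeta=\ln32+\ln(1+Y)$, and $\mathbb E\zeta\le\ln32+2\pi<10$. ∎

We now combine the decrease of $W$ and the contraction of $\ell$ in one Lyapunov function. For $0<\alpha\le\alpha_0$, set

$$\phi(\ell)=\begin{cases}1+\alpha(\ell-43),&0\le\ell\le43,\\(\ell-42)^\alpha,&\ell\ge43,\end{cases}\qquad U=F(W,h):=W\phi(\ell).$$

The function $\phi$ is concave and continuously differentiable. It satisfies $0<\phi'\le\alpha$ and $1/2\le\phi(\ell)\le(1+\ell)^\alpha$.

**Lemma 2.** It holds that $\mathbb EU^+\le2^{-\alpha}U$.

**Proof.** Put $\bar\ell=\ell/2+21$ and $\bar W=W(1-e^{-\ell/2}/(8N))$. Note that $\bar W\ge31W/32$. Concavity gives

$$\phi(\ell^+)\le\phi(\bar\ell)+\phi'(\bar\ell)(\zeta-21),\qquad\phi(\bar\ell)-21\phi'(\bar\ell)\ge\phi(\ell/2)>0.$$

Lemma 1 gives $\mathbb EW^+\le\bar W$ and $\mathbb E[W^+\zeta]\le20W\le21\bar W$. Hence

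$$\mathbb EU^+\le\big(\phi(\bar\ell)-21\phi'(\bar\ell)\big)\bar W+21\bar W\phi'(\bar\ell)=\bar W\phi(\bar\ell).$$

If $\ell\ge44$, then $\phi(\bar\ell)=2^{-\alpha}\phi(\ell)$, and the claim follows.

If $\ell<44$, then $\phi(\bar\ell)\le\phi(\ell)+21\alpha\le(1+42\alpha)\phi(\ell)$. The definition of $\alpha_0$ ensures $e^{-22}/(8N)\ge43\alpha$. Thus $\bar W\phi(\bar\ell)\le(1-43\alpha)(1+42\alpha)U\le e^{-\alpha}U\le2^{-\alpha}U$. ∎

Let $W_k$ and $U_k$ be the values of $W$ and $U$ for the cost $J_k$ and the state $(z_k,r_k,h_k)$. By Lemma 1 and $\phi\ge1/2$,

$$R_k+h_k\le5U_k. \tag{A.5}$$

**Lemma 3.** Let $k\ge1$ and $\theta\in(0,1]$, and define

$$\delta=3\Big(\eta+v_k+\frac{d_k^2}\theta\Big),\qquad\Lambda=1+\ln\Big(1+\frac\delta{\theta(\eta+2^{-k}h_0)}\Big).$$

Then

$$\mathbb EU_k\le2^{-\alpha}e^{4\theta}\,\mathbb EU_{k-1}+2\delta\Lambda^\alpha. \tag{A.6}$$

**Proof.** Let $+$ refer to iteration $k-1$, with the cost $J_{k-1}$ held fixed and before $\eta$ is added. Then $h_k=h^++\eta\ge\eta+2^{-k}h_0$.

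By (2) and (A.1),

$$|J_k(z_k)-J_{k-1}(z_k)|\le v_k+d_k\sqrt{2G^+}\le v_k+\frac{\theta G^+}2+\frac{d_k^2}\theta.$$

For every $x$, the same two inequalities give, with $t=J_{k-1}(x)-J_{k-1}^*$,

$$J_k(x)\ge J_{k-1}^*+t-v_k-d_k\sqrt{2t}\ge J_{k-1}^*-v_k-d_k^2/2.$$

Hence $J_{k-1}^*-J_k^*\le v_k+d_k^2/2$. Adding the changes of $G$, $|b|$ and $2h$, we obtain

$$W_k\le(1+\theta)W^++\delta.$$

The function $F$ increases in $W$ and decreases in $h$. From $\phi'\le\alpha\le\phi$ we get

$$F((1+t)W,h)\le(1+t)^2F(W,h)\quad(t\ge0),\qquad\partial_WF\le\phi(\ell)+\alpha.$$

If $\delta\le\theta W^+$, the first bound gives $U_k\le(1+2\theta)^2U^+\le e^{4\theta}U^+$.

Otherwise $(1+\theta)W^++\delta\le3\delta/\theta$. Since $N\ge4$, we have $\partial_WF(W,h_k)\le2\Lambda^\alpha$ for all $W\le3\delta/\theta$. Therefore $U_k\le(1+\theta)^2U^++2\delta\Lambda^\alpha$.

In both cases $U_k\le e^{4\theta}U^++2\delta\Lambda^\alpha$. The direction $u_{k-1}$ is independent of the state at time $k-1$, so Lemma 2 applies conditionally and gives (A.6). ∎

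**Proof of Theorem 1.** Take $\theta=\alpha/24$ in Lemma 3. Then $2^{-\alpha}e^{4\theta}\le e^{-\alpha/2}$ and $\delta\le72a_k$. Using $1+\ln(1+t)\le2\lambda(t)$, we find

$$\Lambda^\alpha\le\Big(\frac{3456}\alpha\Big)^\alpha\lambda\Big(\frac{a_k}{\eta+2^{-k}h_0}\Big)^\alpha\le2\lambda\Big(\frac{a_k}{\eta+2^{-k}h_0}\Big)^\alpha.$$

Similarly, $U_0\le2W_0\lambda(W_0/h_0)^\alpha$. Iterating (A.6) and applying (A.5) proves (4). ∎

**Proof of Theorem 3(a).** Take $\alpha=\alpha_0$. Below, $B$ denotes constants with the stated dependence.

Lemma 2 gives $\mathbb EU_K\le U_0$. At time $K+1$, apply Lemma 3 with $\theta=1$. Here $\delta\le6$ and $\Lambda\le BK$, so $\mathbb EU_{K+1}\le BK^\alpha$.

At the times $K+2,\dots,2K$, apply Lemma 3 with $\theta=1/K$. Here $\delta\le3K^{-2}$ and $\Lambda\le BK$. The factors $e^{4\theta}$ have product at most $e^4$. Summing the geometric series gives

$$\mathbb EU_{K+j}\le B\,2^{-\alpha j}K^\alpha+BK^{\alpha-2},\qquad1\le j\le K.$$

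Together with (A.5), this proves (8). ∎

## Appendix B. PROOFS OF THE LOWER BOUNDS

Let $\kappa\ge3$, and recall that now $J^\circ(x)=\|x\|^2/3$. Every scenario below is kept constant after the last time at which it is specified. An estimate that holds for all admissible scenarios also holds after averaging over random admissible scenarios independent of $\omega$.

For a unit vector $\nu$ and a height $H>0$, define

$$\Psi(x)=H\sin\big(\nu^\top x/\sqrt{3H}\big).$$

For $t\in[0,1]$, the Hessian of $J^\circ-t\Psi$ has its eigenvalues in $[1/3,1]$. These costs and their shifts by constants therefore satisfy Assumption 1. Moreover,

$$|\Psi(x)|\le\min\big\{H,\sqrt{HJ^\circ(x)}\big\},\qquad\min(J^\circ-\Psi)\le-H/6. \tag{B.1}$$

The second bound is (A.1) at the origin, where $\|\nabla\Psi(0)\|^2=H/3$. It follows that

$$J^\circ(x)\le H/144\quad\Longrightarrow\quad(J^\circ-\Psi)(x)-\min(J^\circ-\Psi)\ge H/12. \tag{B.2}$$

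The next lemma is a two-hypothesis testing argument in the manner of Le Cam. It hides the perturbation $\Psi$ under noise whose size may grow from step to step.

**Lemma 4.** Let $\tau\ge1$ be an integer, $H\ge1/2$, $\sigma_1,\dots,\sigma_\tau\in(0,1/24]$ and $t_1,\dots,t_\tau\in[0,1]$. Let $J_0,\dots,J_K$ be possibly random costs, independent of $\omega$. Let $\xi_j$ be uniform on $[-\sigma_j,\sigma_j]$, independent of each other, of these costs and of $\omega$. Consider the two continuations

$$(\mathrm H_0)\quad J_{K+j}=J^\circ+\xi_j,\qquad\qquad(\mathrm H_1)\quad J_{K+j}=J^\circ-t_j\Psi+\xi_j,$$

for $1\le j\le\tau$, with expectations $\mathbb E_0$ and $\mathbb E_1$. If an algorithm satisfies

$$\mathbb E_0R_{K+j}\le\frac{\sigma_j^2}{4\tau^2H},\qquad1\le j\le\tau, \tag{B.3}$$

then $\mathbb E_1R_{K+j}\ge H/24$ for every $j$ with $t_j=1$.

**Proof.** Run the algorithm under both hypotheses with the same seed and the same costs up to time $K$. As long as the measurements agree, both runs apply the same input $x_{K+j}$. The conditional laws of $y_{K+j}$ are then uniform on intervals of length $2\sigma_j$, shifted against each other by at most $|\Psi(x_{K+j})|$. Couple these laws maximally.

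Under $(\mathrm H_0)$ we have $R_{K+j}=J^\circ(x_{K+j})$. By (B.1), Jensen's inequality and (B.3), the first disagreement occurs at step $j$ with probability at most

$$\frac{\mathbb E_0|\Psi(x_{K+j})|}{2\sigma_j}\le\frac{\sqrt{H\,\mathbb E_0R_{K+j}}}{2\sigma_j}\le\frac1{4\tau}.$$

Hence the two runs agree throughout with probability at least $3/4$.

Markov's inequality and (B.3) give $\mathbb P_0(J^\circ(x_{K+j})>H/144)\le1/4$. Thus $J^\circ(x_{K+j})\le H/144$ has probability at least $1/2$ under $(\mathrm H_1)$. The claim follows from (B.2). ∎

We use two observations to verify (B.3).

First, under $(\mathrm H_0)$ the error $R_{K+j}$ does not depend on $\xi_j,\dots,\xi_\tau$. It can therefore be estimated in the scenario that is constant from time $K+j-1$ on. If $J_k=J^\circ$ for $k\le K$ and $\sigma_0\le\sigma_1\le\dots\le\sigma_\tau$, all variations of that scenario are at most $2\sigma_{j-1}$.

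Second, let $A\ge1$, $S=4\tau^2HA$, $0<\bar\sigma\le1/24$, and suppose that $\sigma_0>0$ satisfies

$$\ln(1/\sigma_0)\ge2^\tau\ln(S/\bar\sigma). \tag{B.4}$$

Define $\sigma_j=\sqrt{S\sigma_{j-1}}=S(\sigma_0/S)^{2^{-j}}$. This sequence increases, and $\sigma_\tau\le\bar\sigma$ by (B.4). For this choice, (B.3) becomes

$$\mathbb E_0R_{K+j}\le A\sigma_{j-1},\qquad1\le j\le\tau. \tag{B.5}$$

**Proof of the lower bound in Theorem 2(a).** Suppose that (C2) holds. Choose $K$ such that $\beta_k\le\varepsilon$ for $k>K$, and let $J_k=J^\circ$ for $k\le K$.

*Dependence on $n$.* Take $\tau=H=\lceil n/2\rceil$, and draw $\nu$ uniformly from the unit sphere. The scenario $J_{K+j}=J^\circ-(j/\tau)\Psi$, $1\le j\le\tau$, is admissible. The measurement $y_{K+j}$ is a function of $x_{K+j}$ and $\nu^\top x_{K+j}$.

Orthonormalize $x_{K+1},\dots,x_{K+\tau-1}$ in this order. If a point lies in the span of the vectors already chosen, insert another orthonormal vector by a fixed rule. Each resulting vector $o_j$ is a function of $\omega$ and the numbers $\nu^\top o_i$, $i<j$. By induction and rotational invariance, the numbers $\nu^\top o_j$ are distributed like the first $\tau-1$ coordinates of $\nu$.

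Write $\nu=\nu_\parallel+\nu_\perp$, where $\nu_\parallel$ is the projection onto the span of the $o_j$. Then $\mathbb E\|\nu_\parallel\|^2=(\tau-1)/n\le1/2$. Conditionally on $\omega$ and the numbers $\nu^\top o_j$, the point $x=x_{K+\tau}$ is fixed and $\nu_\perp$ has a symmetric law. By the addition formula for the sine, the conditional mean of $\Psi(x)$ is at most $\|\nu_\parallel\|\sqrt{HJ^\circ(x)}$.

The conditional mean of $(J^\circ-\Psi)(x)$ is therefore at least $-H\|\nu_\parallel\|^2/4$. With (B.1),

$$\mathbb ER_{K+\tau}\ge H/6-H/8\ge n/48.$$

Since $K$ can be taken arbitrarily large, $\Gamma\ge n/48-\varepsilon\ge n/100$.

*Dependence on $\varepsilon$.* Take

$$\tau=\lceil48\Gamma\rceil+1,\quad H=\tau/2,\quad t_j=j/\tau,\quad A=2+2\Gamma,\quad\sigma_0=\varepsilon,\quad\bar\sigma=1/24.$$

Suppose that (B.4) holds. By (3), $\mathbb E_0R_{K+j}\le2\varepsilon+2\Gamma\sigma_{j-1}\le A\sigma_{j-1}$, which is (B.5). The scenarios under $(\mathrm H_1)$ are admissible, since their variations are at most $1/2+1/12$. Lemma 4 and (3) now give $\tau/48\le2\varepsilon+\Gamma$, contrary to the choice of $\tau$.

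Hence (B.4) fails. Since $A\le2\tau$, this means

$$\ln(1/\varepsilon)<2^\tau\ln(96\tau^4)\le e^{3\tau}.$$

Using $\Gamma\ge1/100$, we conclude that $\ln\ln(1/\varepsilon)\le3(48\Gamma+2)\le744\,\Gamma$. The two bounds together prove the left inequality in (7). ∎

**Proof of Theorem 2(b).** Let a deterministic algorithm satisfy (C2), and let $x_k^\circ$ be its trajectory for the constant cost $J^\circ$. Choose $K$ with $\beta_k\le\varepsilon$ for $k>K$. Then $J^\circ(x_k^\circ)\le2\varepsilon$ for these $k$.

Take $H=1/(32\varepsilon)$ and $\tau=\lceil2H\rceil$. Let $J_k=J^\circ$ for $k\le K$, and

$$J_{K+j}(x)=J^\circ(x)-\frac j\tau\big(\Psi(x)-\Psi(x_{K+j}^\circ)\big),\qquad1\le j\le\tau.$$

By (B.1), $|\Psi(x_{K+j}^\circ)|\le\sqrt{2\varepsilon H}=1/4$. The variations are thus at most $H/\tau+1/2\le1$.

By induction, the algorithm receives the same measurements as for $J^\circ$, so $x_{K+\tau}=x_{K+\tau}^\circ$. Since $2\varepsilon\le H/144$, (B.2) gives $R_{K+\tau}\ge H/12$. Hence $\Gamma\ge1/(384\varepsilon)-2\varepsilon\ge1/(500\varepsilon)$. ∎

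**Proof of Theorem 2(c).** Suppose that such an algorithm exists. Take an integer $\tau>48(1+\gamma(1))$, and put $H=\tau/2$, $t_j=j/\tau$ and $\sigma_\tau=1/24$.

Going backwards, choose $0<\sigma_{j-1}\le\sigma_j$ so small that $\gamma(2\sigma_{j-1})\le\sigma_j^2/(8\tau^2H)$. Then choose $K$ with $\beta_k\le\sigma_1^2/(8\tau^2H)$ for $k>K$, and let $J_k=J^\circ$ for $k\le K$.

Condition (B.3) holds, and the scenarios under $(\mathrm H_1)$ are admissible. Lemma 4 yields $\tau/48\le\beta_{K+\tau}+\gamma(1)\le1+\gamma(1)$, a contradiction. ∎

**Proof of Theorem 3(b).** Let $J_k=J^\circ$ for $k\le K$, and let $\tau\le K$. Take

$$H=1/2,\quad t_j=1,\quad A=3B(2K)^p,\quad\sigma_0=\rho^K,\quad\bar\sigma=K^{-2}/2.$$

Then $\ln(S/\bar\sigma)\le B_1\ln K$, with $B_1$ depending only on $B$ and $p$. Thus (B.4) holds whenever $2^\tau B_1\ln K\le K\ln(1/\rho)$. For a suitable $B'\ge0$, this includes every $\tau\le\log_2K-\log_2\ln K-B'$.

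Estimate (9) implies (B.5). Every scenario under $(\mathrm H_1)$ is an admissible change after $K$ steps. Lemma 4 gives $\mathbb E_1R_{K+\tau}\ge1/48$, so at least one realization of the noise has $\mathbb ER_{K+\tau}\ge1/48$. ∎

**Proof of Theorem 4(b).** Put $\tau=\lfloor\ln\ln T\rfloor$ and $I=\lfloor T/\tau\rfloor$. We may assume $\Gamma\le\tau/3$. Take

$$H=1/2,\quad t_j=1,\quad A=\tau^2,\quad\sigma_0=1/(I\tau),\quad\bar\sigma=1/(24\tau).$$

Since $2^\tau\le(\ln T)^{\ln2}$, condition (B.4) holds for all large $T$.

Let $J_0=J^\circ$, and divide the times $1,\dots,I\tau$ into $I$ blocks of length $\tau$. For each block, independently draw a depth $Z\in\{0,\dots,\tau\}$ with $\mathbb P(Z\ge j)=\sigma_0/\sigma_j$, and draw fresh noise variables $\xi_j$. The $j$-th cost of the block is $J^\circ+\xi_j$ if $j\le Z$, and $J^\circ$ otherwise.

These scenarios are admissible, and $\mathbb EV_T\le2I\tau\sigma_0=2$. The expected accumulated error is therefore at most $3\Gamma$.

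Let $\mathbb E^i$ denote expectation given that block $i$ has depth $\tau$, and let $K_i=(i-1)\tau$. The input $x_{K_i+j}$ has the same law given depth at least $j-1$ as given depth $\tau$. Hence

$$\sum_{i=1}^I\sum_{j=1}^\tau\frac{\sigma_0}{\sigma_{j-1}}\,\mathbb E^iR_{K_i+j}\le3\Gamma.$$

For some $i$ the inner sum is at most $3\Gamma/I$. For this block,

$$\mathbb E^iR_{K_i+j}\le3\Gamma\tau\sigma_{j-1}\le A\sigma_{j-1},\qquad1\le j\le\tau.$$

This is (B.5) with $K=K_i$, where the earlier blocks supply the random costs $J_0,\dots,J_K$.

By Lemma 4, the expected accumulated error under $(\mathrm H_1)$ is at least $\tau/48$. The scenarios under $(\mathrm H_1)$ are admissible, and $\mathbb E_1V_T\le2+H+2\tau\bar\sigma\le3$. Thus $4\Gamma\ge\tau/48$, which is the claim. ∎
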